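# Sparse Linear Causal Models with Unrestricted Confounding: the PAG in Polynomial Time from a Generic Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete causal discovery with latent confounders takes polynomially many independence tests when the maximal ancestral graph (MAG) is sparse. A sparse causal structure, however, can have an almost complete MAG. We show that in linear models it suffices for the direct effects to be sparse. Fix $k$. Suppose that each of $N$ observed variables has at most $k$ observed parents, that no latent variable has an observed parent, and that there is no selection bias. The confounding is otherwise unrestricted. Then, for generic parameters, the complete partial ancestral graph can be computed from the exact covariance matrix with polynomially many arithmetic operations. On the same class, any method based on independence tests needs $\Omega(N^{3/2}2^N)$ tests, already for $k=1$. Our algorithm finds separating sets of any size by linear algebra on the gradients of constraints that each involve a bounded number of variables. Its exponent is $k^{O(k)}$, so the result concerns complexity rather than practice.

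## 1 Introduction

Claassen, Mooij and Heskes (2013) showed that hidden variables need not make causal discovery intractable. Finding a minimal Bayesian network is NP-hard even with an independence oracle (Chickering et al., 2004). Yet their FCI+ algorithm finds the complete partial ancestral graph (PAG) with $O(N^{2(\Delta+2)})$ tests, where $\Delta$ bounds the node degree of the PAG.

The usual reason for believing in sparsity is that each variable has few direct causes. This does not bound $\Delta$. One widespread confounder makes the PAG dense, and so can a chain of confounders with two children each. It is therefore natural to ask whether discovery remains tractable when only the direct effects are sparse.

For independence tests the answer is no (§2). We prove that for generic linear models with latent confounders the answer is yes, provided the algorithm can read the covariance matrix. The PAG is defined by independencies alone, but other constraints lead to it exponentially faster.

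The proof has two parts. First, every conditional independence, however large its separating set, follows from nested instrumental-variable constraints whose size depends only on $k$. There are polynomially many candidates, so all can be checked. Second, we never have to decide which of these constraints belong together. The linear span of their gradients identifies a separating set for every separable pair.

**Linear causal models**

Let $\mathcal G_C$ be a causal DAG on $n$ variables, of which a set $V$ of $N$ variables is observed. Each variable is a linear function of its parents plus independent noise of positive variance. The vector $\theta$ collects all edge weights and noise variances, and $\Sigma=\Sigma(\theta)$ is the covariance matrix of the observed variables.

Call the model **$k$-sparse** if no latent variable has an observed parent and every observed variable has at most $k$ observed parents. The latent variables may be arbitrarily many, may cause each other, and may have any number of children. We assume throughout that there is no selection bias.

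Write $Pa(v)$ for the observed parents of $v$, and $An(U)$ for $U$ together with its observed ancestors. A set $A$ is *ancestral* if $An(A)=A$. For $v\in V$ we have

$$X_v=\sum_{p\in Pa(v)}\lambda_{pv}X_p+\varepsilon_v,\qquad\text{and hence}\qquad X_v=\sum_{u\in V}T_{uv}\,\varepsilon_u .$$

Here $\varepsilon_v$ is the noise of $v$, with variance $d_v$, plus the contribution of its latent parents. The total effect $T_{uv}$ is the sum, over directed paths from $u$ to $v$, of the product of their edge weights. In particular $T_{vv}=1$.

The *mixed graph* $\mathcal G$ on $V$ has the observed directed edges. It also has $u\leftrightarrow v$ whenever some latent variable reaches both $u$ and $v$ through latent variables only. If there is no such edge, $\varepsilon_u$ and $\varepsilon_v$ are uncorrelated. A pair may carry both a directed and a bidirected edge. A *district* of $A\subseteq V$ is a connected component of the bidirected edges within $A$.

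"Separated" always means $d$-separated in $\mathcal G_C$. The MAG joins the observed pairs that no observed set separates (Richardson and Spirtes, 2002). The complete PAG shows the edge marks shared by all MAGs with the same separations.

We call $\theta$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. A rational polynomial that vanishes at a generic $\theta$ vanishes identically. We use four standard facts.

- **F1.** For generic $\theta$, a set $Z$ separates $x$ and $y$ iff the $(x,y)$ entry of the inverse of $\Sigma_{Z\cup\{x,y\}}$ is zero (Spirtes et al., 2000; Drton, 2018, §10).
- **F2.** Let $A=An(Z\cup\{x,y\})$. Form the undirected *augmented graph* on $A$ by making $D\cup Pa(D)$ a clique for every district $D$ of $A$. Then $Z$ separates $x$ and $y$ iff it meets every path between them in this graph (Richardson, 2003).
- **F3.** For generic $\theta$ and $S,F\subseteq V$, the rank of $T_{S,F}$ is the smallest size of a set that meets every directed path from $S$ to $F$. Paths of length zero count, and the set may intersect $S$ and $F$. This combines the Lindström–Gessel–Viennot lemma with Menger's theorem; see Sullivant et al. (2010).
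- **F4.** Given the adjacencies of the MAG and one separating set for each nonadjacent pair, the FCI orientation rules produce the complete PAG in polynomial time (Zhang, 2008).

**COV-LEARN**

Our task is the C-LEARN task of Claassen et al. (2013) with a different input and a different notion of sparsity.

INSTANCE: The exact covariance matrix $\Sigma$ of a $k$-sparse linear model, and the bound $k$.
TASK: Find the complete PAG of $\mathcal G_C$ over $V$.

**Theorem 1.** Fix $k\ge1$. Algorithm 1 uses $O_k\big(N^{2(k+1)^{k+3}+4}\big)$ arithmetic operations and zero tests. There is a constant $c=c(k)$ such that the following hold for every $k$-sparse linear model without selection bias.

1. For all $\theta$ outside the zero set of a nonzero polynomial of degree at most $nN^c$, the algorithm returns the complete PAG and a separating set for each nonadjacent pair.
2. If the parameters are drawn independently and uniformly from $\{1,\dots,M\}$, it succeeds with probability at least $1-nN^c/M$. Its bit complexity is then polynomial in $n$ and $\log M$.

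Observed parents in $\mathcal G_C$ remain parents in the MAG, so $k$ can always be taken at most $\Delta$. In the other direction, $k=1$ allows $\Delta=N-1$.

## 2 Why independence tests are not enough

An *independence oracle* reports, for any $x,y,Z$, whether $Z$ separates $x$ and $y$. Consider the mixed graph on $u_1,\dots,u_r,x,y,z_1,\dots,z_s$, with $r\ge2$ and $s\ge1$, that has the following edges:

- the directed path $u_1\to\cdots\to u_r\to y\to z_1\to\cdots\to z_s$, and the edge $u_r\to x$;
- $u_i\leftrightarrow u_{i+2}$ for all $i\le r-2$, together with $u_{r-1}\leftrightarrow x$ and $u_r\leftrightarrow y$;
- $x\leftrightarrow z_1$, $y\leftrightarrow z_1$, and $z_j\leftrightarrow z_{j+1}$ for all $j<s$.

Give each bidirected edge its own latent variable. The resulting model is 1-sparse, and its entire causal DAG has degree at most 5.

**Proposition 1.** The only separation in this model is that of $x$ and $y$ by $\{u_1,\dots,u_r\}$. Consequently, any algorithm that finds the PAG of every 1-sparse model from an independence oracle, with probability at least $2/3$, makes $\Omega(N^{3/2}2^N)$ queries in the worst case.

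The covariance matrix contains much more information than the oracle reveals.

**Example 1.** Let $r\ge3$ be odd, and abbreviate $X_{u_i}$ to $U_i$. Regressing $U_2$ on $U_1$ leaves a residual $R=\varepsilon_{u_2}$. Now $U_1$ is an instrument for $u_r\to x$, and $R$ is an instrument for $u_r\to y$. Since $\varepsilon_x$ and $\varepsilon_y$ are uncorrelated,

$$\operatorname{Cov}\Big(X_x-\tfrac{\operatorname{Cov}(U_1,X_x)}{\operatorname{Cov}(U_1,U_r)}U_r,\;\;X_y-\tfrac{\operatorname{Cov}(R,X_y)}{\operatorname{Cov}(R,U_r)}U_r\Big)=0 .$$

This constraint involves five variables, however large $r$ is. We will show that small constraints of this kind always exist in sufficient supply.

## 3 Earlier approaches

### 3.1 Independence-based methods

FCI is complete but may use exponentially many tests (Spirtes et al., 1999; Zhang, 2008). RFCI saves tests by giving up completeness (Colombo et al., 2012). FCI+ assembles large separating sets from smaller ones found among ancestors, which is the starting point of our approach.

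L-MARVEL eliminates variables one at a time. Its cost is exponential in the size of a MAG district together with its parents (Akbari et al., 2021). For distributions faithful to a DAG, Franquesa Monés et al. (2026) use $N^{O(s)}$ tests, where $s$ is the largest undirected clique size of the essential graph. Their lower bound, following Zhang et al. (2024), hides one independence among exponentially many candidates. Proposition 1 uses the same device inside a causal DAG of bounded degree, and it applies to every independence-based method.

### 3.2 Methods that use other constraints

Confounded models satisfy constraints beyond independence. Many arise from the factorization into districts (Tian and Pearl, 2002). In linear models, estimated residuals can serve as instruments for further coefficients (Foygel et al., 2012; Chen et al., 2016), and minimum cuts help to locate instruments (Kumor et al., 2019). Such recursions yield nested determinantal constraints (van Ommen and Mooij, 2017; Drton et al., 2020). The determinant in Definition 1 below is the one used by van Ommen and Drton (2022). In those works the graph is known and the recursion may grow with it. Jacobians have also been used to distinguish given algebraic models (Hollering and Sullivant, 2021).

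For an unknown graph, the additional constraints have been exploited by greedy search (Nowzohour et al., 2017), continuous optimization (Bhattacharya et al., 2021) and the study of sparsest representations (Asiaee et al., 2026). Van Ommen (2024) efficiently decides whether two given bow-free graphs impose the same constraints. Other recovery guarantees restrict the confounders (Frot et al., 2019; Yu and Honorio, 2026), or require non-Gaussian noise and a bow-free graph (Wang and Drton, 2023). We know of no earlier polynomial-time algorithm for COV-LEARN for any $k\ge1$.

## 4 Local constraints

Throughout this section the model is $k$-sparse and $\theta$ is generic. We fix a topological order $<$ of $V$ and put $m=(k+1)^{k+2}$. The order is used only in the analysis. Full proofs are in the Appendix.

### 4.1 A polynomial list of candidates

Let $\mathbf e_v$ denote the unit vector of $v$ in $\mathbb R^V$.

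**Definition 1.** A **scheme** is a sequence of triples $(v_j,P_j,I_j)$ with $v_j\in V$, $P_j\subseteq V\setminus\{v_j\}$, $I_j\subseteq\{1,\dots,j-1\}$ and $|I_j|=|P_j|\le k$. It defines vectors $\rho_1,\rho_2,\dots$ recursively by

$$\rho_j=\det\begin{pmatrix}\mathbf e_{v_j}&(\mathbf e_p)_{p\in P_j}\\ \big((\Sigma\rho_i)_{v_j}\big)_{i\in I_j}&\big((\Sigma\rho_i)_p\big)_{i\in I_j,\,p\in P_j}\end{pmatrix},$$

where the determinant is expanded along its first row. The last vector of a scheme of length at most $m$ is a **local residual**. A **local polynomial** is an expression $\rho^{\top}\Sigma\rho'$ with $\rho$ and $\rho'$ local residuals.

Thus $\rho_j^\top X$ is a combination of $X_{v_j}$ and $X_{P_j}$ that is uncorrelated with the instruments $\rho_i^\top X$, $i\in I_j$. We call the coefficient of $X_{v_j}$ its *leading coefficient*.

The entries of $\rho_j$ are polynomials in $\Sigma$. A local polynomial involves at most $2(k+1)m$ variables and has degree bounded in terms of $k$. There are $O_k(N^{2(k+1)m})$ local polynomials, and they can be listed without knowing the graph.

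### 4.2 Bounding the recursion

Let $A$ be an ancestral set whose nodes have two colors. For $u\in A$, write $\bar A(u)$ for the nodes of the color opposite to $u$. We want to cancel the opposite-color part of each $X_u$ by subtracting multiples of its parents. This requires instruments of the opposite color, which require instruments in turn.

Say that $J$ *spans $S$ at $F$* if every row of $T_{S,F}$ is a linear combination of rows of $T_{J,F}$.

**Definition 2.** A set $Y\subseteq A$ is **closed** if $Y\cap\bar A(u)$ spans $\bar A(u)$ at $Pa(u)$ for every $u\in Y$.

A closed set contains all the instruments that its members need. The following combinatorial lemma is the core of the paper.

**Lemma 1.** For every coloring of $A$, each $v\in A$ is the last node of a closed set of size at most $m$.

The bound depends neither on $N$ nor on the confounding. The reason is that a late instrument is needed only when all earlier candidates pass through a smaller cut, and a cut of size $k$ can shrink at most $k$ times.

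**Lemma 2.** Suppose every district of $A$ has a single color. Then each $v\in A$ has a local residual $\rho_v$ such that:

1. as a polynomial map, $\rho_v$ is supported on $\{v\}\cup Pa(v)$;
2. its coefficient on $v$ is nonzero at $\Sigma$;
3. $\rho_v^\top X$ is a combination of errors $\varepsilon_u$ with $u\in A$ of the same color as $v$.

The variable $\rho_v^\top X$ need not be a multiple of $\varepsilon_v$. The lemma therefore applies even when the direct effects are not identifiable.

### 4.3 From gradients to separating sets

For a function $f$ of a symmetric matrix, let $\nabla f$ be the symmetric matrix with $df=\operatorname{tr}(\nabla f\,d\Sigma)$.

**Definition 3.** The **constraint space** is

$$\mathcal N=\operatorname{span}\{\nabla f(\Sigma): f\text{ is a local polynomial with }f(\Sigma)=0\}.$$

For $U\subseteq V$, let $\mathcal N_U$ consist of the matrices in $\mathcal N$ that vanish outside $U\times U$.

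The space $\mathcal N$ is large enough to contain the gradient of every independence constraint.

**Lemma 3.** Let $Z$ separate $x$ and $y$, and put $U=Z\cup\{x,y\}$. Let $W$ be $(\Sigma_U)^{-1}$ padded with zeros, with columns $w_x$ and $w_y$ at $x$ and $y$. Then $w_xw_y^\top+w_yw_x^\top\in\mathcal N_U$.

It is also small enough to carry ancestral information.

**Lemma 4.** If $u\in U$ has no proper descendant in $U$, then $K_{uu}=0$ for all $K\in\mathcal N_U$.

Lemma 4 is an algebraic counterpart of the rule that members of a minimal separating set are ancestors of the separated pair (Spirtes et al., 1999). Together, the two lemmas let us discard variables without any search.

**Lemma 5.** Start from $Z=V\setminus\{x,y\}$. As long as some $u\in Z$ has $K_{uu}=0$ for all $K\in\mathcal N_{Z\cup\{x,y\}}$, remove such a node from $Z$. If any set separates $x$ and $y$, then the final $Z$ does.

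The proof of Lemma 3 also shows that a bounded-order zero pattern determines the PAG.

**Corollary 1.** Consider two $k$-sparse linear models on $V$, both with generic parameters. If the same local polynomials and the same leading coefficients of local residuals vanish in both, then they have the same PAG.

## 5 Implementing COV-LEARN

**Algorithm 1**

In: covariance matrix $\Sigma$ over $V$, bound $k$
Out: PAG over $V$

*Constraint search*

1. Evaluate every local polynomial at $\Sigma$.
2. Compute a basis of the span $\mathcal N$ of the gradients of those that vanish.

*Adjacency search*

3. Start with the complete graph on $V$, and run lines 4–6 for every pair $x,y$.
4. Set $Z\leftarrow V\setminus\{x,y\}$.
5. While some $u\in Z$ has $K_{uu}=0$ for all $K\in\mathcal N_{Z\cup\{x,y\}}$, remove the one with the smallest label.
6. If $\det\Sigma_{\{x\}\cup Z,\{y\}\cup Z}=0$, delete the edge between $x$ and $y$ and store $Z$.

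*Orientation*

7. Apply the FCI orientation rules and return the result.

The algorithm performs exactly one independence test per pair, in line 6. For generic $\theta$, its correctness follows from Lemma 5, F1 and F4.

**Complexity analysis**

- Line 1 evaluates $O_k(N^{2(k+1)m})$ polynomials. Each value and each gradient costs $O_k(1)$ operations.
- Line 2 inserts each gradient into a basis in dimension $O(N^2)$, at cost $O(N^4)$.
- Line 5 is a rank test. Arrange the spanning matrices of $\mathcal N$ as the rows of a matrix $\Gamma$, with one column per matrix entry. A node $u$ can be removed iff column $uu$ lies in the span of the columns outside $(Z\cup\{x,y\})^2$. After line 2 there are $O(N^2)$ rows, so each of the $O(N^3)$ rounds costs $O(N^6)$.
- Line 6 costs $O(N^5)$ in total, and line 7 costs $O(N^4)$ (Claassen et al., 2013, §5).

Since $(k+1)m=(k+1)^{k+3}$, line 2 dominates and gives the bound in Theorem 1.

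## 6 Discussion

For generic linear models with latent confounders, a bound on the number of observed direct causes makes the complete PAG computable in polynomial time. Neither the PAG nor the confounding has to be sparse. Proposition 1 shows that this conclusion is out of reach for independence tests.

Only second moments are used, so the noise need not be Gaussian. The result also covers path diagrams whose error covariances are free on the bidirected edges. Giving each such edge its own latent variable produces an open set of error covariances. The two parametrizations therefore satisfy the same polynomial identities, and the proof of Theorem 1 applies to both.

The theorem does not subsume FCI+, which allows nonlinear models, selection bias and latent mediators. Mediators can make the observed direct effects algebraically dependent, in which case F3 may fail for $\mathcal G$. We also recover only the PAG, not the mixed graph itself.

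Two further questions remain. The first is whether the exponent can be made polynomial in $k$. The second concerns data. We assume an exact covariance matrix and prove no finite-sample guarantee. Corollary 1 shows that zero tests on boundedly many variables determine the PAG, but the rank tests in line 5 use numerical values and may be badly conditioned. An efficient algorithm that works from the zero pattern alone would remove that difficulty.

## Appendix A. Proofs

**Proposition 1.** *(one hidden independence)*

*Proof.* By F2, two nodes cannot be separated if they are adjacent in the augmented graph of their own ancestors.

Let $v$ be a node on the directed path, or let $v=x$. Within $An(v)$, the district of $v$ together with its parents is all of $An(v)$. Hence $v$ cannot be separated from any of its ancestors. The nodes $x$ and $z_j$ are joined by the bidirected path $x\leftrightarrow z_1\leftrightarrow\cdots\leftrightarrow z_j$, which lies in $An(\{x,z_j\})$. This leaves only the pair $x,y$.

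If $Z$ contains some $z_j$, then $x$ and $y$ share a district of $An(Z\cup\{x,y\})$ and are not separated. Otherwise this ancestral set is $\{u_1,\dots,u_r,x,y\}$. Its districts are $\{x,u_{r-1},u_{r-3},\dots\}$ and $\{y,u_r,u_{r-2},\dots\}$. They give the cliques $\{x,u_1,\dots,u_r\}$ and $\{y,u_1,\dots,u_r\}$. So $Z$ separates $x$ and $y$ iff it contains every $u_i$.

Take $r=\lfloor(N-2)/2\rfloor$. Relabeling produces

$$Q=\binom N2\binom{N-2}{r}=\Theta(N^{3/2}2^N)$$

different oracles, each with exactly one positive answer. Their PAGs differ, because the missing edge identifies the pair and the unshielded colliders identify the separating set.

Follow a deterministic algorithm with $q$ queries along the run in which every answer is negative. It behaves identically on all but at most $q$ of these oracles, so it is correct on at most $q+1$ of them. By averaging, a randomized algorithm needs $q\ge2Q/3-1$. □

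**Lemma 1.** *(small closed sets)*

*Proof.* All paths in this proof are directed. We use the following observation.

$(*)$ *If every path from $S$ to $F'$ meets $F$, then every linear relation among the rows of $T_{S,F}$ also holds among the rows of $T_{S,F'}$.*

To see this, split each path at its first node in $F$. This gives $T_{S,F'}=HT_{F,F'}$ and $T_{S,F}=HT_{F,F}$ for the same matrix $H$. The matrix $T_{F,F}$ is unitriangular, so $T_{S,F'}=T_{S,F}T_{F,F}^{-1}T_{F,F'}$.

*Step 1: a sequence of shrinking cuts.* Put $F_0=Pa(v)$ and $S_0=A$. Suppose $F_\ell$ and $S_\ell$ have been defined.

Let $J_\ell$ consist of the nodes $u\in S_\ell$ whose row $T_{u,F_\ell}$ is not a combination of the rows of earlier nodes in $S_\ell$ of the same color. For each color, $J_\ell$ contains a basis for the rows of that color in $T_{S_\ell,F_\ell}$. In particular $|J_\ell|\le2|F_\ell|$. If $J_\ell$ is empty, stop and put $t=\ell$.

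Otherwise let $a_\ell$ be the last node of $J_\ell$. Let $E_\ell$ be the set of nodes of $S_\ell$ that precede $a_\ell$ and have its color. Adding the row of $a_\ell$ increases the rank of $T_{E_\ell,F_\ell}$, so this rank is less than $|F_\ell|$. Let $F_{\ell+1}$ be a smallest set meeting every path from $E_\ell$ to $F_\ell$. By F3,

$$|F_{\ell+1}|=\operatorname{rank}T_{E_\ell,F_\ell}<|F_\ell| .$$

Some path from $a_\ell$ to $F_\ell$ avoids $F_{\ell+1}$. Otherwise F3 would show that adding $a_\ell$ does not increase the rank. Define

$$S_{\ell+1}=\{u\in S_\ell: u<a_\ell\text{ and every path from }u\text{ to }F_\ell\text{ meets }F_{\ell+1}\},$$

$$L_\ell=\{u\in S_\ell\setminus S_{\ell+1}: u\le a_\ell\}.$$

The construction stops with $t\le k$, and $v>a_0>a_1>\cdots$. The *levels* $L_0,\dots,L_{t-1}$ are disjoint and have two properties:

- (a) every $u\in L_\ell$ has a path to $F_\ell$ that avoids $F_{\ell+1}$;
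- (b) all nodes of $L_\ell\setminus\{a_\ell\}$ have the color opposite to $a_\ell$, because $E_\ell\subseteq S_{\ell+1}$.

*Step 2: the bases lie in the levels.* We claim that $J_\ell\subseteq L_\ell\cup J_{\ell+1}$ for $\ell<t$.

Let $u\in J_\ell\setminus L_\ell$. Then $u\in S_{\ell+1}$. If $u\notin J_{\ell+1}$, its row at $F_{\ell+1}$ is a combination of rows of earlier nodes in $S_{\ell+1}$ of its color. By $(*)$ the same relation holds at $F_\ell$, which contradicts $u\in J_\ell$.

Since $J_t$ is empty, the set $J=\bigcup_\ell J_\ell$ lies in the union of the levels. Moreover $|J|\le\sum_{\ell=0}^{k-1}2(k-\ell)=k(k+1)$.

*Step 3: what a node in a level needs.* Let $u\in L_\ell$. Only proper ancestors of $u$ have nonzero rows at $Pa(u)$. They precede all of $a_0,\dots,a_\ell$, so they lie in $L_0\cup\cdots\cup L_\ell\cup S_{\ell+1}$.

A path from $S_{\ell+1}$ to $Pa(u)$ can be extended to $u$, and then to $F_\ell$ along the path given by (a). The extended path meets $F_{\ell+1}$, while the added part does not. Hence every path from $S_{\ell+1}$ to $Pa(u)$ meets $F_{\ell+1}$. By $(*)$, the set $J_{\ell+1}\cap\bar A(u)$ spans $S_{\ell+1}\cap\bar A(u)$ at $Pa(u)$.

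The remaining opposite-color ancestors of $u$ lie in $L_0\cup\cdots\cup L_\ell$. Their rows at $Pa(u)$ have at most $k$ entries, so at most $k$ of these nodes span them all. Fix such a choice, and call these nodes the *helpers* of $u$.

*Step 4: counting.* Give $a_\ell$ height $\ell+1$, and give the other nodes of $L_\ell$ height $\ell$. A helper of $u\in L_\ell$ precedes $a_0,\dots,a_\ell$, so its height equals its level and is at most $\ell$. If $u\ne a_\ell$, then by (b) the helper is not in $L_\ell$. Helpers therefore always have smaller height, and all heights lie between $0$ and $k$.

Let $Y$ consist of $v$ and everything obtained from $J$ by repeatedly adding helpers. Then $v$ is last in $Y$, and

$$|Y|\le1+k(k+1)(1+k+\cdots+k^k)\le1+k(k+1)^{k+1}\le m .$$

The condition of Definition 2 holds for $v$ because $J_0\subseteq Y$. It holds for all other nodes of $Y$ by Step 3. □

**Lemma 2.** *(residuals of a single color)*

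*Proof.* For each $u\in A$, choose $P(u)\subseteq Pa(u)$ indexing a column basis of $T_{\bar A(u),Pa(u)}$. For $w\neq u$ we have $T_{wu}=\sum_{p\in Pa(u)}T_{wp}\lambda_{pu}$. Hence there are unique coefficients $\mu_p$ with

$$T_{wu}=\sum_{p\in P(u)}\mu_pT_{wp}\qquad\text{for all }w\in\bar A(u).$$

Put $R_u=X_u-\sum_{p\in P(u)}\mu_pX_p$. Then $R_u=\sum_wB_{uw}\varepsilon_w$, where the sum runs over nodes $w\le u$ in $A$ with the color of $u$, and $B_{uu}=1$. The coefficients $B_{uw}$ are rational functions of the edge weights alone. No bidirected edge joins the two colors, so $R_u$ and $R_{u'}$ are uncorrelated whenever $u$ and $u'$ have different colors.

Take the closed set $Y$ that Lemma 1 provides for $v$. For $u\in Y$, choose $\Pi(u)\subseteq Y\cap\bar A(u)$ indexing a row basis of $T_{\bar A(u),Pa(u)}$. These nodes precede $u$. The matrix $T_{\Pi(u),P(u)}$ is the intersection of a row basis with a column basis, so it is square and invertible.

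We claim that

$$G_u=\big(\operatorname{Cov}(R_w,X_p)\big)_{w\in\Pi(u),\,p\in P(u)}$$

is invertible. Its determinant is a polynomial in the noise variances, with coefficients rational in the edge weights. When the latent noise variances are set to zero,

$$G_u=B_{\Pi(u),A}\operatorname{diag}(d)\,T_{A,P(u)} .$$

By the Cauchy–Binet formula, the coefficient of $\prod_{w\in\Pi(u)}d_w$ in the determinant is then

$$\det B_{\Pi(u),\Pi(u)}\cdot\det T_{\Pi(u),P(u)} .$$

The first factor is 1 and the second is nonzero. So $\det G_u$ is not identically zero, and it is nonzero at generic $\theta$.

List $Y$ in increasing order. Form the scheme whose step for $u$ uses $P(u)$ and the positions of $\Pi(u)$. We show by induction that this step produces a nonzero multiple of $R_u$.

By the induction hypothesis, the leading coefficient of the step is a nonzero multiple of $\det G_u$. The variable it produces is uncorrelated with all $R_w$ for $w\in\Pi(u)$, and so is $R_u$. Since $G_u$ is invertible, only one combination of $X_u$ and $X_{P(u)}$ has this property and a given leading coefficient. This completes the induction, and the last step gives $\rho_v$. □

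**Lemma 3.** *(gradients of independencies lie in $\mathcal N$)*

*Proof.* Let $A=An(U)$. Let $C$ be the set of nodes reachable from $x$ in the augmented graph without entering $Z$, and put $C'=A\setminus(C\cup Z)$. By F2, $y\in C'$, and no clique $D\cup Pa(D)$ meets both $C$ and $C'$.

Give a district $D$ color 1 if $D\cup Pa(D)$ meets $C$, and color 2 otherwise. Take the local residuals $\rho_u$, $u\in A$, from Lemma 2. Those of color 1 have no support on $C'$, and those of color 2 have no support on $C$.

For a symmetric matrix $\Psi$ near $\Sigma$, let $R(\Psi)$ be the $A\times A$ matrix with rows $\rho_u(\Psi)^\top$. In the order $<$ it is triangular with nonzero diagonal. Split its rows by color into $R_1$ and $R_2$, and write

$$R\,\Psi_A\,R^\top=\begin{pmatrix}Q_1&E\\E^\top&Q_2\end{pmatrix}.\tag{1}$$

Each entry of $E(\Psi)$ is a local polynomial. By Lemma 2, $E(\Sigma)=0$.

Let $g(\Psi)$ be the $(x,y)$ entry of $(\Psi_U)^{-1}$. Solving (1) for $\Psi_A$ expresses $g$ as a smooth function $\varphi(R,Q_1,Q_2,E)$. We regard these arguments as independent, with $R$ ranging over matrices that have the support just described. Whenever $E=0$,

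$$(\Psi_A)^{-1}=R_1^\top Q_1^{-1}R_1+R_2^\top Q_2^{-1}R_2 .$$

The $(C,C')$ block of this matrix is zero. A Gaussian vector with covariance $\Psi_A$ therefore has $X_C$ independent of $X_{C'}$ given $X_Z$, which implies $g=0$.

Thus $\varphi(R,Q_1,Q_2,0)$ vanishes identically near our point. Its partial derivatives in $R$, $Q_1$ and $Q_2$ are zero there. By the chain rule, $\nabla g(\Sigma)$ is a linear combination of the gradients of the entries of $E$, so it lies in $\mathcal N$. Differentiating the matrix inverse gives

$$\nabla g(\Sigma)=-\tfrac12\big(w_xw_y^\top+w_yw_x^\top\big),$$

which vanishes outside $U\times U$. □

**Lemma 4.** *(nodes without descendants have zero diagonal)*

*Proof.* Let $f$ be a local polynomial with $f(\Sigma)=0$. By genericity, $f(\Sigma(\theta))$ vanishes identically in $\theta$. We have $\partial\Sigma/\partial d_u=t_ut_u^\top$, where $t_u$ is row $u$ of $T$ written as a column. Differentiating in $d_u$ gives $t_u^\top\nabla f(\Sigma)\,t_u=0$.

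By linearity, $t_u^\top Kt_u=0$ for all $K\in\mathcal N$. If $u$ has no proper descendant in $U$, then $t_u$ agrees with $\mathbf e_u$ on $U$. For $K\in\mathcal N_U$ the equation therefore reads $K_{uu}=0$. □

**Lemma 5.** *(removal ends in a separating set)*

*Proof.* Let $Z_0$ be an inclusion-minimal set separating $x$ and $y$. Let $W$ and $K=w_xw_y^\top+w_yw_x^\top$ be given by Lemma 3 for $Z_0$. By F1, $W_{xy}=0$.

Fix $z\in Z_0$. After $z$ is marginalized out, the $(x,y)$ entry of the inverse covariance matrix becomes

$$W_{xy}-W_{xz}W_{yz}/W_{zz}.$$

By minimality and F1 this is nonzero. Hence $K_{zz}=2W_{xz}W_{yz}\ne0$. As long as $Z_0\subseteq Z$, the matrix $K$ lies in $\mathcal N_{Z\cup\{x,y\}}$. So no node of $Z_0$ is ever removed.

Suppose the final $Z$ is not contained in $An(\{x,y\})$. Let $u$ be its last node outside that set. Then $u$ has no proper descendant in $Z\cup\{x,y\}$. By Lemma 4 it could still be removed, a contradiction.

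Therefore $Z_0\subseteq Z\subseteq An(\{x,y\})$. Both sets give the same augmented graph in F2, and $Z_0$ separates $x$ from $y$ in it. So $Z$ does too. □

**Corollary 1.** *(the zero pattern determines the PAG)*

*Proof.* Suppose $Z$ separates $x$ and $y$ in the first model, and take the local residuals used in the proof of Lemma 3. At the covariance matrix of the second model, their leading coefficients are again nonzero and $E$ is again zero. Equation (1) then gives $g=0$ as before. By F1, $Z$ separates $x$ and $y$ in the second model. By symmetry the models have the same separations. □

**Theorem 1.** *(correctness outside a hypersurface)*

*Proof.* The operation count was established in §5. Fix a generic $\theta^*$. By Lemma 5 and F1, the run on $\Sigma(\theta^*)$ deletes exactly the edges between separable pairs and stores valid separating sets. By F4 its output is the complete PAG.

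Let $\Gamma$ have one row for the gradient of each local polynomial that vanishes at $\theta^*$. The output of the run is determined by three kinds of decisions:

- which local polynomials vanish;
- the ranks of $O(N^4)$ column submatrices of $\Gamma$, in line 5;
- which of the $\binom N2$ determinants in line 6 vanish.

Let $h$ be the product of the following polynomials in $\Sigma$: the local polynomials that are nonzero at $\theta^*$, one nonzero minor witnessing each of these ranks, and the nonzero determinants from line 6. Each minor has size $O(N^2)$ and entries of degree $O_k(1)$. Hence $h$ has degree $N^{O_k(1)}$.

The entries of $\Sigma(\theta)$ have degree less than $2n$ in $\theta$. So $h(\Sigma(\theta))$ is a nonzero polynomial of degree at most $nN^c$, for a suitable $c=c(k)$.

Every local polynomial, minor or determinant that vanishes at $\theta^*$ vanishes identically on the model. Consequently, whenever $h(\Sigma(\theta))\ne0$, all three kinds of decisions agree with those at $\theta^*$. The output is then the same, which proves part 1.

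The probability bound in part 2 is the Schwartz–Zippel lemma (Schwartz, 1980). With parameters in $\{1,\dots,M\}$, the entries of $\Sigma$ are integers with $O(n\log(nM))$ bits. The algorithm evaluates polynomially many polynomials of bounded degree and performs Gaussian elimination. Both take polynomial time in the bit model. □
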